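# Farthest points and multiple global minima on chords

Claude

*Autonomous unpublished manuscript*

**Abstract:** We show that the convex hull in the theorems of Klee and Ricceri on uniquely remotal sets can be replaced by the union of the chords, in any dimension. Namely:

*If $X$ is a compact subset of a real normed space and has at least two points, then some segment with both ends in $X$ contains a point which has at least two farthest points in $X$.*

The same holds in non-locally convex metric linear spaces and in CAT(0) spaces. We also locate on a chord the parameter for which Ricceri's strict minimax scheme, in its symmetric case, yields two global minima. All these results come from one coincidence theorem, valid on arbitrary compact metric spaces.

## 1. Introduction

Let $X$ be a non-empty subset of a metric space. It is called uniquely remotal with respect to a set $D$ if every point of $D$ has exactly one farthest point in $X$. After the work of Motzkin, Straus and Valentine in Euclidean spaces ([8]), Klee obtained from Schauder's theorem the following result ([7]):

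THEOREM A. - *A compact subset of a Banach space which is uniquely remotal with respect to its closed convex hull is a singleton.*

In [9], Ricceri derived a sharper statement from a strict minimax inequality:

THEOREM B. - *A compact subset $X$ of a real normed space which is uniquely remotal with respect to $\mathrm{conv}(X)$ is a singleton.*

Theorem B is an instance of a multiplicity result. Let $Y$ be a real vector space, let $J:X\to\mathbf R$ have a non-empty set $M_J$ of global minima, let $\Phi:X\to Y$ be non-constant, and let $\varphi:Y\to[0,+\infty[$ vanish exactly at $0$. Put
$$\theta=\inf\left\{\frac{J(x)-J(u)}{\varphi(\Phi(x)-\Phi(u))}:\ u\in M_J,\ x\in X,\ \Phi(x)\ne\Phi(u)\right\}.$$
Theorem 3.3 of [9] contains the following case:

THEOREM C. - *Let $X$ be compact, $Y$ normed, $J$ lower semicontinuous and $\Phi$ continuous. Let $\varphi$ be continuous, convex and bounded away from $0$ outside each neighbourhood of $0$.*

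*Then, for each $\mu>\theta$, there is $\lambda^*\in\mathrm{conv}(\Phi(X))$ such that $J-\mu\varphi(\Phi(\cdot)-\lambda^*)$ has at least two global minima.*

The minimax theorem behind these results was later improved, still for convex sets of parameters ([10]). Other work on farthest points has weakened compactness, or has exploited a Chebyshev centre (see [1], [11], [12]).

We ask a different question: how many points of $X$ must be combined to produce a point with two farthest points? In $\mathbf R^n$, Theorem B and Carathéodory's theorem give the bound $n+1$. In infinite dimension, they give no bound. We have not found the question in the literature. The answer is that two points always suffice.

For a subset $A$ of a real vector space, put
$$\mathrm{ch}(A)=\{(1-t)a+tb:\ a,b\in A,\ t\in[0,1]\}.$$
We shall prove the following four statements.

THEOREM 1.1. - *Let $X$ be a non-empty compact subset of a real normed space, uniquely remotal with respect to $\mathrm{ch}(X)$.*

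*Then, $X$ is a singleton.*

THEOREM 1.2. - *Let $Y$ be a metric space and $\sigma:Y\times Y\times[0,1]\to Y$ a continuous map such that*
$$\sigma(a,b,0)=\sigma(a,a,t)=a,\qquad \sigma(a,b,t)=\sigma(b,a,1-t)$$
*for all $a,b,t$. Let $X\subseteq Y$ be non-empty, compact and uniquely remotal with respect to $\sigma(X\times X\times[0,1])$.*

*Then, $X$ is a singleton.*

This covers the segments of any metric linear space and the geodesics of any CAT(0) space.

THEOREM 1.3. - *Let $X$ be a compact metric space, $Y$ a real topological vector space, $J:X\to\mathbf R$ lower semicontinuous, and $\Phi:X\to Y$ continuous and non-constant. Let $\varphi:Y\to[0,+\infty[$ be continuous and even, with $\varphi^{-1}(0)=\{0\}$.*

*Then, for each $\mu>\theta$, there is $\lambda^*\in\mathrm{ch}(\Phi(X))$ such that $J-\mu\varphi(\Phi(\cdot)-\lambda^*)$ has at least two global minima.*

THEOREM 1.4. - *Let $X$ be a non-empty compact metric space and $k:X\times X\to\mathbf R$ a continuous symmetric function. Assume that $(1-t)k(a,\cdot)+tk(b,\cdot)$ has a unique global maximum for all $a,b\in X$ and $t\in[0,1]$.*

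*Then, there is $u\in X$ such that $k(u,x)<k(u,u)$ for all $x\neq u$.*

The arguments of [7] and [9] do not apply here, since $\mathrm{ch}(X)$ need not be convex. Under the hypothesis of Theorem 1.1, the farthest point map of $X$ into itself is null-homotopic. This would settle the matter if $X$ were an absolute neighbourhood retract. On general compacta, however, null-homotopic maps may have no fixed point ([6]).

Our proof computes a trace modulo 2. The chords give finite-dimensional approximations in low degrees, and the symmetry of the midpoint disposes of the high degrees. Several ingredients have classical sources:

- Approximation by chain maps, as a route to fixed points, goes back to Lefschetz. It was used by Cauty for equiconnected spaces ([2]).
- The effect of a symmetric mean on homology was studied by Eckmann ([4]).
- The chains $w_i$ in Step 4 below are of the kind used by Dwyer ([3]). The way we cut them is the index argument of Smith and Yang ([14]).

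## 2. Notations

From now on, $(X,\rho)$ is a non-empty compact metric space. For $A\subseteq X$ and $s\geq0$, we denote by $B(A,s)$ the set of points at distance at most $s$ from some point of $A$.

A *chord extension* of a map $q:X\to X$ is a continuous map $Q:X\times X\times[0,1]\to X$ such that
$$Q(a,b,0)=Q(a,a,t)=q(a),\qquad Q(a,b,t)=Q(b,a,1-t)$$
for all $a,b,t$. Powers of $q$ denote iterates.

All chain complexes have coefficients in $\mathbf Z_2$ and are augmented, and all chain maps preserve the augmentation. In degree $0$, a *cycle* means a chain of augmentation $0$.

A *supported complex* is a chain complex with a fixed basis, whose elements are called *cells*, such that:

- each cell of degree $0$ has augmentation $1$;
- each cell $e$ has a non-empty *support* $|e|\subseteq X$;
- $|\partial e|\subseteq|e|$, where the support $|z|$ of a chain is the union of the supports of the cells occurring in it.

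We write $f\le e$ if $f$ is reached from $e$ by passing finitely many times (possibly none) from a cell to a cell occurring in its boundary.

The singular complex $C(X)$ is a supported complex, the support of a simplex being its image. For each $\delta>0$, subdivision gives a chain map $\mathcal S$ from $C(X)$ into the subcomplex spanned by the simplices of diameter at most $\delta$. It satisfies $|\mathcal Sz|\subseteq|z|$ ([5], proof of Proposition 2.21).

For a supported complex $F$, we denote by $K(F)$ the simplicial vector space given by the Dold-Kan correspondence ([13], Section 8.4). In degree $p$, it has a basis of pairs $(\sigma,e)$, where $e$ is a cell and $\sigma:\{0,\dots,p\}\to\{0,\dots,\deg e\}$ is a non-decreasing surjection. We give $(\sigma,e)$ the support $|e|$. Each face of $(\sigma,e)$ is $0$ or has one of the forms $(\sigma',e)$, $(\sigma',\partial e)$. We identify $e$ with $(\mathrm{id},e)$. Its last face is $\partial e$ and its other faces vanish.

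Tensor squares and symmetric squares of simplicial vector spaces are taken degree by degree. They are regarded as chain complexes, $\partial$ being the sum of the faces. The exchange of the factors is denoted by $\tau$.

If $z\in F$ is a non-zero cycle of degree $j\ge1$, it generates a simplicial subspace $K_z$ of $K(F)$ whose homology is $\mathbf Z_2$, in degree $j$. By the Eilenberg-Zilber theorem ([13], Section 8.5), $K_z\otimes K_z$ has homology only in degree $2j$. All faces of $z$ vanish, so the simplicial identities give
$$\partial(s_0z\otimes s_1z)=z\otimes z,\tag{1}$$
where $s_0,s_1$ are the first two degeneracies.

## 3. Results and proofs

The abstract result on which everything rests is the following.

THEOREM 3.1. - *Let $q:X\to X$ have a chord extension, and let $\Pi:X\to\mathbf R^d$ be continuous.*

*Then, for each integer $M\ge d+2$, there is $x\in X$ such that $\Pi(q^{3M}(x))=\Pi(x)$.*

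The bound on $M$ depends on $d$ alone, and this will be essential. We first build a complex on which $q^3$ can be modelled.

PROPOSITION 3.1. - *Let $q$ have a chord extension $Q$, put $g=q^3$, and let $\epsilon>0$. There is an integer $D\geq1$ with the following property.*

*For each $n>D$ and each $\zeta>0$, there exist a supported complex $F\ne0$ in degrees $0,\dots,n$, whose cells have supports of diameter at most $\zeta$, a chain map $P$ from the part of $F$ of degree less than $n$ into $F$, and a chain map $G:F\to F$, such that:*

*(i) $P$ has finite-dimensional range and $|Pz|\subseteq B(|z|,2\zeta)$;*

*(ii) $|Gz|\subseteq B(g(|z|),\epsilon)$;*

*(iii) $G$ sends each cycle of degree less than $n$ to a boundary;*

*(iv) if $z$ is a cycle with $D<\deg z<n$, then $Gz=\partial w$ for some $w$ with $|w|\subseteq B(g(|z|),\epsilon)$.*

PROOF. Put
$$m(x,y)=q(Q(x,y,1/2)),\qquad c=q\circ m .$$
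These maps are symmetric, and $c(x,x)=g(x)$. For non-empty $A,A'\subseteq X$, put
$$\Gamma(A,A')=Q\big(m(A\times A')\times m(A\times A')\times[0,1]\big).$$
This set contains $c(A\times A')$. Moreover, $q$ restricted to $m(A\times A')$ is null-homotopic in $\Gamma(A,A')$.

By uniform continuity, there is a non-decreasing function $\omega$, with $\omega(s)\ge s$ and $\omega(s)\to0$ as $s\to0^+$, such that $\mathrm{diam}\,\Gamma(A,A')\le\omega(s)$ whenever $A,A'$ have diameter at most $s$.

Fix $\eta>0$ with $2\omega(\eta)\le\epsilon$. Choose $p_1,\dots,p_D\in X$ so that each point of $X$ is within $\eta/4$ of one of them. This defines $D$.

Now let $n,\zeta$ be given. Starting from the right, choose positive numbers
$$\Delta_0,\quad\delta(1,1),\quad\delta(2,2),\ \delta(2,1),\quad\dots,\quad\delta(n,n),\dots,\delta(n,1)$$
so that the last one is at most $\min\{\zeta,\eta/8\}$ and the successor of each term $s$ is at least $6\omega(s)$. For $j\geq1$, put $\Delta_j=\delta(j,1)$.

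*Step 1: the complex $F$.* Let $F^0$ be spanned by the singular simplices of degree at most $n$ and diameter at most $\Delta_0$. We give these cells *height* $0$. The height $h(z)$ of a chain is the largest height of its cells, with $h(0)=0$.

Put $F_0=F^0_0$. For $j=1,\dots,n$ in turn, obtain $F_j$ from $F^0_j$ by adding a new cell $[z]$ for each non-zero cycle $z\in F_{j-1}$ such that
$$\mathrm{diam}|z|\le\delta(j,h(z)+1).$$
Set
$$\partial[z]=z,\qquad|[z]|=|z|,\qquad h([z])=h(z)+1,$$
and agree that $[0]=0$.

Cells of degree $j$ have height at most $j$ and support of diameter at most $\Delta_j$. Since $\delta(j,\cdot)$ is decreasing, we have:

$(*)$ *If $1\le i\le j\le n$ and $z\in F_{j-1}$ is a cycle with $h(z)<i$ and $\mathrm{diam}|z|\le\delta(j,i)$, then $[z]$ is defined and has height at most $i$.*

For $i=j$, the condition on the height is automatic.

*Step 2: the map $P$.* By induction on $j<n$, we define linear maps $P:F_j\to F_j$ and $H:F_j\to F_{j+1}$ such that $P(F_j)$ is finite, $P$ commutes with $\partial$, and
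$$\partial H+H\partial=\mathrm{id}+P,\qquad|Pe|\cup|He|\subseteq B(|e|,2\Delta_j)$$
for each cell $e$ of degree $j$.

For a point $v$, let $Pv$ be a point within $\Delta_0$ of $v$, taken from a fixed finite set. Put $Hv=[v+Pv]$.

Let $j\ge1$. For each cell $e$ of degree $j$, put $w_e=e+H\partial e$. Then
$$\partial w_e=P\partial e,\qquad|w_e|\subseteq B(|e|,2\Delta_{j-1}).$$
The chain $P\partial e$ takes only finitely many values. For each non-zero value $z$, choose a cell $e_z$ with $P\partial e_z=z$. Put $Pe=w_{e_z}$ if $P\partial e=z\neq0$, and $Pe=0$ if $P\partial e=0$.

In the first case, the non-empty set $|z|$ lies within $2\Delta_{j-1}$ of both $|e|$ and $|e_z|$. Hence
$$|Pe|\subseteq B(|e|,6\Delta_{j-1}+\Delta_j)\subseteq B(|e|,2\Delta_j).$$
In both cases, $w_e+Pe$ is a cycle whose support has diameter at most $5\Delta_j\le\delta(j+1,j+1)$. By $(*)$, we may put $He=[w_e+Pe]$. This completes the induction and proves $(i)$.

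*Step 3: a model of $c$.* Let $K=K(F)$, and let $S$ be its symmetric square. For an unordered pair $\{e,e'\}$ of cells, call *block* $\{e,e'\}$ the span of the products $(\sigma,e)\cdot(\sigma',e')$. Thus $S$ is the direct sum of the blocks. Write $\{f,f'\}\le\{e,e'\}$ if $f\le e$ and $f'\le e'$ for a suitable labelling. Each block has finitely many blocks below it, and $\partial$ maps it into the sum of itself and these.

We construct a chain map $\gamma:S\to F$, in degrees at most $n$, such that
$$|\gamma(y)|\subseteq B\big(c(|e|\times|e'|),\omega(\Delta_j)\big)\tag{2}$$
for each $y$ of degree $j$ in the sum of the blocks $\le\{e,e'\}$.

Consider first the subcomplex $S^0$ formed by the blocks with $e,e'\in F^0$. The natural projection of $C(X)$ onto its normalized subcomplex induces a simplicial map $\iota$ from $K(F^0)$ to the vector space spanned by the singular simplices. This map does not enlarge supports.

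Applying $m$ pointwise to pairs of simplices and extending bilinearly, we get a chain map
$$m_\#:S^0\to C(X),\qquad b\cdot b'\mapsto m(\iota b,\iota b').$$
It is well defined because $m$ is symmetric. On $S^0$, put $\gamma=\mathcal S\circ q_\#\circ m_\#$, where $\mathcal S$ is subdivision to diameter $\Delta_0$. Then $(2)$ holds on $S^0$, and $\gamma(S^0)\subseteq F^0$.

Now consider any other block $\beta=\{e,e'\}$, labelled so that $e\notin F^0$. Let $\partial_\beta$ be the component of $\partial$ from $\beta$ to itself. We locate the homology of $(\beta,\partial_\beta)$.

- If $e\neq e'$, it lies in degree $\deg e+\deg e'$, by the Eilenberg-Zilber theorem.
- If $e=e'$, it lies in degrees greater than $\deg e$. Indeed, the block vanishes in lower degrees. In degree $\deg e$, it is spanned by $e\cdot e=\partial_\beta(s_0e\cdot s_1e)$.

Choose a homogeneous basis of $\beta$ consisting of elements $a$, of their images $\partial_\beta a$, and of cycles $y$ representing a basis of the homology. Replace each $\partial_\beta a$ by $\partial a$. Doing this in all blocks outside $S^0$ is a triangular change of basis in $S$.

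Put $\gamma(a)=\gamma(\partial a)=0$. It remains to define $\gamma(y)$, which we do by induction on $j=\deg y$. The chain $z=\gamma(\partial y)$ is an already defined cycle, and we need $\partial\gamma(y)=z$. By the description of the homology, either $e'$ is a point and $j=\deg e$, or both $e$ and $e'$ have degree less than $j$. When $e'$ is a point, we shall also ensure that
$$h(\gamma(y))<h(e).\tag{3}$$

*Case 1: $e'$ is a point and $h(e)=1$.* Then $\partial y\in S^0$, and $m_\#\partial y$ is a singular cycle in $m(|e|\times|e'|)$. So $q_\#m_\#\partial y$ bounds a singular chain in $\Gamma(|e|,|e'|)$. Let $\gamma(y)$ be the image of this chain under $\mathcal S$. Both $(2)$ and $(3)$ hold.

*Case 2: $e'$ is a point and $h(e)=i\ge2$.* The chain $\partial y$ lies in blocks $\{f,e'\}$ with $f<e$, and such cells $f$ have height at most $i-1$. By $(3)$ and the inclusion $\gamma(S^0)\subseteq F^0$, we get $h(z)\le i-2$. By $(2)$ in degree $j-1$,
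$$\mathrm{diam}|z|\le\omega(\delta(j,i))+2\omega(\Delta_{j-1})\le3\omega(\delta(j,i))\le\delta(j,i-1).$$
By $(*)$, we may put $\gamma(y)=[z]$, and $(3)$ holds.

*Case 3: $e$ and $e'$ have degree less than $j$.* By $(2)$ in degree $j-1$,
$$\mathrm{diam}|z|\le3\omega(\Delta_{j-1})\le\delta(j,j).$$
Again put $\gamma(y)=[z]$.

In Cases 2 and 3, we have $|\gamma(y)|=|z|$, so $(2)$ persists. This completes the construction of $\gamma$.

*Step 4: the map $G$.* In characteristic 2, the map $z\mapsto z\cdot z$ is linear, and it is a chain map from $F$ to $S$. Put
$$Gz=\gamma(z\cdot z).$$
For a cell $e$, the set $c(|e|\times|e|)$ lies in $B(g(|e|),\omega(\Delta_n))$. So $(ii)$ follows from $(2)$.

In positive degrees, $(iii)$ follows from $(1)$. In degree $0$, it holds because $Gv=g(v)$ for each point $v$, and $Q$ joins any two points of $q(X)$ by a path.

To prove $(iv)$, let $z\neq0$ be a cycle of degree $j$, with $D<j<n$. Put $w_1=s_0z\otimes s_1z$. By $(1)$, the chain $(1+\tau)w_1$ is a cycle. Since $K_z\otimes K_z$ has no homology below degree $2j$, we can choose in it successively $w_2,\dots,w_j$, with $\deg w_i=j+i$ and $\partial w_i=(1+\tau)w_{i-1}$.

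Order the cells $e$ occurring in $z$. Let $z^{(2)}$ be the sum of the tensors $e\otimes e$, and let $w_0$ be the sum of the tensors $e\otimes e'$ with $e$ preceding $e'$. With $r=j$, we then have
$$\partial w_1=z^{(2)}+(1+\tau)w_0,\qquad\partial w_i=(1+\tau)w_{i-1}\quad(2\le i\le r).\tag{4}$$

Let $W_0\subseteq K\otimes K$ be spanned by the basis tensors $b\otimes b'$ with $|b|\cup|b'|\subseteq|z|$. For $l=1,\dots,D$, let $W_l$ be spanned by the basis tensors of $W_{l-1}$ such that
$$|\rho(x,p_l)-\rho(x',p_l)|\le\eta/2\quad\hbox{for all }x\in|b|,\ x'\in|b'|.$$
These are $\tau$-invariant subcomplexes. All the $w_i$ belong to $W_0$, and $z^{(2)}\in W_D$.

*Claim.* If $(4)$ has a solution $w_0,\dots,w_r$ in $W_{l-1}$, with $r\geq2$, then it has a solution $w'_0,\dots,w'_{r-1}$ in $W_l$.

Supports have diameter at most $\eta/8$. Hence, for a basis tensor in $W_{l-1}\setminus W_l$, the difference $\rho(x,p_l)-\rho(x',p_l)$ has a constant sign on $|b|\times|b'|$. So $W_{l-1}/W_l$ is the direct sum of a positive and a negative subcomplex, exchanged by $\tau$.

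Let $w_i^+$ and $w_i^-$ be the sums of the positive and of the negative basis tensors in $w_i$. By $(4)$, for $0\le i<r$, we have, modulo $W_l$,
$$\partial w_{i+1}^{+}\equiv w_i^{+}+\tau w_i^{-},\qquad\partial w_{i+1}^{-}\equiv w_i^{-}+\tau w_i^{+}.$$
Put $v_i=w_i^+$ for even $i$ and $v_i=w_i^-$ for odd $i$, and define
$$w_i'=w_i+\partial v_{i+1}+(1+\tau)v_i\qquad(0\le i<r).$$
The congruences show that $w_i'\in W_l$. For $1\le i<r$, both $\partial w_i$ and $(1+\tau)w_{i-1}$ change by $(1+\tau)\partial v_i$. So $(4)$ is preserved, and the claim is proved.

Since $j\ge D+1$, we can apply the claim $D$ times. We get $w_0,w_1\in W_D$ satisfying the first equation in $(4)$. The image $\bar w_1$ of $w_1$ in $S$ satisfies $\partial\bar w_1=z\cdot z$, and so
$$Gz=\partial\gamma(\bar w_1).$$

Let $b\otimes b'$ be a basis tensor of $W_D$, and let $x\in|b|$, $x'\in|b'|$. Choosing $l$ with $\rho(x,p_l)\le\eta/4$, we see that $\rho(x,x')\le\eta$. Hence $\rho(c(x,x'),g(x))\le\omega(\eta)$. By $(2)$,
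$$|\gamma(\bar w_1)|\subseteq B\big(g(|z|),\omega(\eta)+\omega(\Delta_n)\big)\subseteq B(g(|z|),\epsilon).$$
This proves $(iv)$. $\triangle$

*Proof of Theorem 3.1.* Put $g=q^3$ and fix $\kappa>0$. By compactness, it is enough to find $x$ with $\|\Pi(g^M(x))-\Pi(x)\|\le2\kappa$.

Pulling back a suitable cover of $\mathbf R^d$, we get a finite open cover $\{U_\alpha\}$ of $X$ with two properties: each set $\Pi(g^M(U_\alpha))$ has diameter at most $\kappa$, and no point belongs to more than $d+1$ of the $U_\alpha$.

Choose $\epsilon>0$ so that
$$\|\Pi(x_M)-\Pi(g^M(x_0))\|\le\kappa\tag{5}$$
whenever $\rho(x_{i+1},g(x_i))\le\epsilon$ for $0\le i<M$. Let $D$ be given by Proposition 3.1, and put
$$j=D+1,\qquad n=j+d+2.$$
Choose $\zeta>0$ so that each set of diameter at most $5\zeta$ lies in some $U_\alpha$. Let $F,P,G$ be given by Proposition 3.1.

We shall construct a finite complex $N$ and chain maps $\nu:F\to N$, $\xi:N\to F$, and then compute the trace of $\nu\xi$.

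*The complex $N$.* Let $N^0$ be a subcomplex of $F$, spanned by finitely many cells of degree at most $j$, which contains $P(F_i)$ for all $i\le j$. Give each of its cells $a$ the *type*
$$t(a)=\{\alpha:\ |a|\subseteq U_\alpha\}.$$
For a non-empty set $T$ of indices and a complex $L$ whose cells have types, let $L_T$ be spanned by the cells whose type contains $T$. Each $N^0_T$ is a subcomplex, and it vanishes when $T$ has more than $d+1$ elements.

For $i=0,\dots,d$, obtain $N^{i+1}$ from $N^i$ as follows. For each non-empty $T$, choose a basis of the space of cycles of degree $j+i$ in $N^i_T$. For each element of this basis, add a cell of degree $j+i+1$ and type $T$ having that element as boundary.

We claim that $N^i_T$ has no non-zero cycle of degree $j+i$ when $T$ has more than $d+1-i$ elements. This is true for $i=0$. If it is true for $i$, the types of the new cells have at most $d+1-i$ elements. So, if $T$ has at least $d+1-i$ elements, the new cells of $N^{i+1}_T$ have type exactly $T$. Their boundaries are linearly independent, which proves the claim for $i+1$.

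Put $N=N^{d+1}$. It is a finite complex in degrees $0,\dots,n-1$. For each non-empty $T$, every cycle of $N_T$ of degree at least $j$ is a boundary in $N_T$.

*The map $\nu$.* For a cell $e$ of $F$, put
$$T(e)=\{\alpha:\ B(|e|,2\zeta)\subseteq U_\alpha\}.$$
This set is non-empty, and $T(f)\supseteq T(e)$ when $f\le e$. There is a chain map $\nu:F\to N$ such that
$$\nu(e)\in N_{T(e)}\tag{6}$$
for each cell $e$. Indeed, in degrees at most $j$, take $\nu=P$ and use $(i)$. In higher degrees, proceed by induction, filling the cycle $\nu(\partial e)$ in $N_{T(e)}$.

*The map $\xi$.* Put $\Omega_0(\alpha)=U_\alpha$ and $\Omega_{i+1}(\alpha)=B(g(\Omega_i(\alpha)),\epsilon)$. For $i=0,\dots,M$, we define chain maps $\xi_i:N^{\min\{i,d+1\}}\to F$ such that
$$|\xi_i(a)|\subseteq\Omega_i(\alpha)\quad\hbox{for each cell }a\hbox{ and each }\alpha\in t(a).\tag{7}$$
Let $\xi_0$ be the inclusion. On the domain of $\xi_i$, put $\xi_{i+1}=G\xi_i$. This respects $(7)$, by $(ii)$.

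If $i\le d$ and $a$ is a new cell of $N^{i+1}$, then $\xi_i(\partial a)$ is a cycle of degree $j+i$. Its support lies in $\Omega_i(\alpha)$ for every $\alpha\in t(a)$. Let $\xi_{i+1}(a)$ be the chain with boundary $G\xi_i(\partial a)$ given by $(iv)$. This also respects $(7)$. Finally, put $\xi=\xi_M$.

*The trace.* Since $M\ge d+2$, we have $\xi=G\xi_{M-1}$ on all of $N$. By $(iii)$, the map $\nu\xi$ sends every cycle of $N$ to a boundary. It also preserves the augmentation, so its Lefschetz number in $\mathbf Z_2$ is $1$. By the Hopf trace formula, some cell $a$ of $N$ occurs in $\nu\xi(a)$.

Hence there is a cell $e$ of $F$ which occurs in $\xi(a)$ and is such that $a$ occurs in $\nu(e)$. Take $\alpha\in T(e)$ and $x\in|e|$. Then $x\in U_\alpha$. By $(6)$, we have $\alpha\in t(a)$, and so $x\in\Omega_M(\alpha)$ by $(7)$.

By $(5)$, there is $x_0\in U_\alpha$ with $\|\Pi(x)-\Pi(g^M(x_0))\|\le\kappa$. Since both $x$ and $x_0$ lie in $U_\alpha$, we conclude that $\|\Pi(x)-\Pi(g^M(x))\|\le2\kappa$. $\triangle$

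A Lyapunov function turns the coincidence into a fixed point.

THEOREM 3.2. - *Let $q:X\to X$ have a chord extension. Let $r:X\to\mathbf R$ be such that $r\circ q$ is continuous and $r(q(x))\ge r(x)$ for all $x$, with equality only if $q^2(x)=x$.*

*Then, $q$ has a fixed point.*

PROOF. Suppose not, so that $\delta=\min_{x\in X}\rho(x,q(x))>0$. Take finitely many points such that each point of $X$ is within $\delta/3$ of one of them. Let $\pi(x)$ be the vector of the distances from $x$ to these points. Then
$$\pi(q(x))\ne\pi(x)\quad\hbox{for all }x\in X.$$

Apply Theorem 3.1 to $\Pi=(\pi\circ q,r\circ q)$, with $M$ odd and large enough. Let $x$ be the point it gives, and put $y=q(x)$. We obtain
$$\pi(q^{3M}(y))=\pi(y),\qquad r(q^{3M}(y))=r(y).$$
As $r$ is non-decreasing along orbits, the second equality gives $r(q(y))=r(y)$, and so $q^2(y)=y$. Since $3M$ is odd, the first equality becomes $\pi(q(y))=\pi(y)$, a contradiction. $\triangle$

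In terms of global minima, this gives an alternative.

THEOREM 3.3. - *Let $\Lambda$ be a topological space, $x\mapsto\lambda_x$ a map from $X$ to $\Lambda$, and $\sigma:X\times X\times[0,1]\to\Lambda$ a continuous map such that*
$$\sigma(a,b,0)=\sigma(a,a,t)=\lambda_a,\qquad\sigma(a,b,t)=\sigma(b,a,1-t).$$
*Let $J:X\to\mathbf R$ be lower semicontinuous. Let $\psi:X\times\Lambda\to\mathbf R$ be continuous, with $\psi(x,\lambda_z)=\psi(z,\lambda_x)$ for all $x,z\in X$.*

*Then, (a) or (b) holds:*

*(a) for some $\lambda^*$ in the range of $\sigma$, the function $J-\psi(\cdot,\lambda^*)$ has at least two global minima;*

*(b) there is $u\in X$ such that $J(u)-\psi(u,\lambda_u)<J(x)-\psi(x,\lambda_u)$ for all $x\neq u$.*

PROOF. Assume that $(a)$ fails. Let $Q(a,b,t)$ be the unique global minimum of $J-\psi(\cdot,\sigma(a,b,t))$.

The minimum value depends continuously on $(a,b,t)$, since $\psi(x,\sigma(a,b,t))$ is uniformly continuous in its four variables. As $J$ is lower semicontinuous, $Q$ has closed graph and is therefore continuous. It follows that $J\circ Q$ is continuous too. Moreover, $Q$ is a chord extension of $q(a)=Q(a,a,0)$.

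The function
$$k(x,z)=\psi(z,\lambda_x)-J(x)-J(z)$$
is symmetric, and $q(x)$ is the unique global maximum of $k(x,\cdot)$. Put $r(x)=k(x,q(x))$. Then $r\circ q$ is continuous, and
$$r(x)=k(q(x),x)\le r(q(x)),$$
with equality only if $x=q^2(x)$. By Theorem 3.2, $q$ has a fixed point $u$, and this is $(b)$. $\triangle$

The statements of the Introduction now follow.

*Proof of Theorems 1.1 and 1.2.* For Theorem 1.2, apply Theorem 3.3 with $\Lambda=Y$, $\lambda_x=x$, $J=0$, and with $\psi$ equal to the distance. The hypothesis excludes $(a)$. By $(b)$, any $x\in X\setminus\{u\}$ would be at negative distance from $u$. So $X=\{u\}$. Theorem 1.1 is the case $\sigma(a,b,t)=(1-t)a+tb$. $\triangle$

*Proof of Theorem 1.3.* Apply Theorem 3.3 with $\Lambda=Y$, $\lambda_x=\Phi(x)$ and
$$\sigma(a,b,t)=(1-t)\Phi(a)+t\Phi(b),\qquad\psi(x,\lambda)=\mu\varphi(\Phi(x)-\lambda).$$
The required symmetry holds because $\varphi$ is even. If $(b)$ held, we would have
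$$J(u)<J(x)-\mu\varphi(\Phi(x)-\Phi(u))$$
for all $x\ne u$. Since $\mu>\theta\ge0$, this would give $M_J=\{u\}$ and then $\theta\ge\mu$, which is false. So $(a)$ holds. $\triangle$

*Proof of Theorem 1.4.* Let $\Lambda$ be the Banach space of continuous real functions on $X$. Take $\lambda_a=k(a,\cdot)$, $\sigma(a,b,t)=(1-t)\lambda_a+t\lambda_b$, $\psi(x,\lambda)=\lambda(x)$ and $J=0$. The hypothesis excludes $(a)$, and $(b)$ is the conclusion. $\triangle$

REMARK 3.1. - Taking $k=\rho$ in Theorem 1.4 gives a property of every compact metric space with at least two points. There are points $a,b$ and $t\in[0,1]$ such that $(1-t)\rho(a,\cdot)+t\rho(b,\cdot)$ has at least two global maxima.

REMARK 3.2. - In Theorem 1.1, the ends and midpoints of the chords are not enough. The vertex set of an acute scalene triangle is uniquely remotal with respect to these six points. Short chords are not enough either, since a circle is uniquely remotal with respect to every point of its plane except the centre.

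REMARK 3.3. - There is no lower bound, in terms of $\mathrm{diam}\,X$, for the distance between the two farthest points. Let $X$ be a finite subset of the unit circle which is $\epsilon$-dense in it and contains no antipodal pair. Each $y\in\mathrm{ch}(X)$ is non-zero, so its farthest points in $X$ lie within $\epsilon$ of $-y/\|y\|$. Any two of them are thus at most $2\epsilon$ apart. Hence two farthest points obtained for finite approximations of a compact set may merge in the limit.

REMARK 3.4. - A strict minimax inequality alone does not place $\lambda^*$ on a chord. Following an example in [9], let $X$ be the unit circle and $f(x,\lambda)=\langle x,\lambda\rangle$. Let $C$ consist of three points whose convex hull has $0$ in its interior. Then
$$\sup_{\mathrm{conv}(C)}\inf_Xf=0<\inf_X\sup_Cf ,$$
yet $f(\cdot,\lambda)$ has a unique global minimum for each $\lambda\in\mathrm{ch}(C)$. Our proof uses the map $x\mapsto\lambda_x$ from points to parameters, which is the distinctive feature of the scheme in [9].

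REMARK 3.5. - Compared with Theorem C, Theorem 1.3 drops the convexity of $\varphi$ and locates $\lambda^*$ more precisely. On the other hand, it requires $X$ to be metrizable and $\varphi$ to be even. Evenness serves only to provide the function $r$ of Theorem 3.2. We do not know whether it can be removed in this generality.

## References

[1] M. BARONTI and P. L. PAPINI, *Remotal sets revisited*, Taiwanese J. Math., **5** (2001), 367-373.

[2] R. CAUTY, *Points fixes des applications compactes dans les espaces ULC*, arXiv:1010.2401.

[3] W. G. DWYER, *Homotopy operations for simplicial commutative algebras*, Trans. Amer. Math. Soc., **260** (1980), 421-435.

[4] B. ECKMANN, *Räume mit Mittelbildungen*, Comment. Math. Helv., **28** (1954), 329-340.

[5] A. HATCHER, *Algebraic topology*, Cambridge University Press, 2002.

[6] S. KINOSHITA, *On some contractible continua without fixed point property*, Fund. Math., **40** (1953), 96-98.

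[7] V. L. KLEE, *Convexity of Chebyshev sets*, Math. Ann., **142** (1960/1961), 292-304.

[8] T. S. MOTZKIN, E. G. STRAUS and F. A. VALENTINE, *The number of farthest points*, Pacific J. Math., **3** (1953), 221-232.

[9] B. RICCERI, *A strict minimax inequality criterion and some of its consequences*, Positivity, **16** (2012), 455-470; arXiv:1201.1574.

[10] B. RICCERI, *On a minimax theorem: an improvement, a new proof and an overview of its applications*, arXiv:1612.08191.

[11] D. SAIN, K. PAUL and A. RAY, *Farthest point problem and M-compact sets*, arXiv:1605.04100.

[12] S. SOM, L. K. DEY and S. BASU, *Farthest point problem and partial statistical continuity in normed linear spaces*, arXiv:2005.13355.

[13] C. A. WEIBEL, *An introduction to homological algebra*, Cambridge University Press, 1994.

[14] C.-T. YANG, *On theorems of Borsuk-Ulam, Kakutani-Yamabe-Yujobô and Dyson, I*, Ann. of Math., **60** (1954), 262-282.
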